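\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{The Price of Ranks in Sparse Gaussian Regression, and a Rank-Based Selector for Cellwise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing every column of a dataset by its ranks is a common defence against cellwise outliers. We ask what this costs in variable selection. Consider $n$ observations of $p$ well-conditioned Gaussian predictors, at most $s$ of them active, with $13\le s\lesssim n/\log^2(np)$. The response has unit variance and Gaussian noise of standard deviation at most $\sigma$. For clean data, we prove that the minimax coefficient size for exact selection from ranks is $(\sigma+\sqrt s/n)/\sqrt n$, up to logarithmic factors, and we attain it in polynomial time. Ranking therefore acts like additional noise of size $\sqrt s/n$. The adaptive Lasso on Gaussian rank correlations can miss this rate by a factor of nearly $\sqrt n$. A combinatorial version of our selector allows each cell to be contaminated with probability $e$, provided $se\log(1/e)$ is small. Its threshold remains proportional to $\sigma$ down to the same floor. It is optimal up to logarithmic factors when $\sigma$ lies between that floor and $s^{-1/2}$.
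\end{abstract}

\section{Introduction}

We study $n$ independent observations from the regression model
\begin{equation}
y_i=x_i^\top\beta+\varepsilon_i,\qquad x_i\sim N_p(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma_\varepsilon^2),
\label{model}
\end{equation}
where $\varepsilon_i$ is independent of $x_i$, and the response and predictors have unit variance. The aim is to recover the active set $S=\{j:\beta_j\ne0\}$ when $|S|\le s$ and $\sigma_\varepsilon\le\sigma$. With clean data and a well-conditioned design, the coefficient size needed is of order $\sigma\sqrt{\log p/n}$ \cite{wainwright,zhang}. Smaller noise allows weaker variables to be found.

Outliers in individual cells can spoil most rows of a wide dataset \cite{alqallaf}. Su et al.\ \cite{su} deal with them by ranking the response and every predictor. Their GR-ALasso converts the ranks to normal scores, forms the Gaussian rank correlation matrix \cite{boudt}, and applies the adaptive Lasso. Their oracle theorem concerns a fixed, uncontaminated model. In such a model, normal scores estimate the correlations with full efficiency \cite{klaassen}, which suggests that ranking is free. Two questions remain. Can ranks find every variable that the values can find? Can they still benefit from small noise when cells are contaminated?

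Cai and Zhang \cite{cai} use Kendall's tau to obtain, in high dimensions, the rates of linear regression with noise of constant order. A recent preprint \cite{scores} shows that the Gaussian rank correlations are within order $(\log p+\log\log n)/n$ of the latent Pearson correlations. This comparison says nothing about coefficients smaller than $1/n$. Loh and Tan \cite{loh} estimate covariances under cellwise contamination at rate $e$ with entrywise error of order $\sqrt{\log p/n}+e$, which does not decrease with $\sigma$. Diakonikolas et al.\ \cite{diakonikolas} determine the large-sample estimation error of isotropic Gaussian regression with corrupted coordinates. They use the values and do not treat selection. Rejchel and Bogdan \cite{rejchel} rank the response but keep the values of the predictors.

We show that ranks have a noise floor of order $\sqrt s/n$, up to logarithmic factors. The reason is roughly as follows. A normal score misses the latent value by about $n^{-1/2}$. Within a column, this error is a function of the rank that moves like a random walk with steps of size $1/n$. The regression equation itself allows us to learn these functions. With $s$ relevant columns we can afford about $n/s$ knots in each, and between two knots the walk moves by about $\sqrt s/n$. Our lower bound shows that no method can remove this remainder.

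Several ingredients of the procedure are classical. We transform both sides of the regression additively, following Breiman and Friedman \cite{ace}. The robust fit minimises a residual quantile, following Rousseeuw \cite{lms}. We use the observation of Brillinger \cite{brillinger} that Gaussian least squares recovers the direction of the coefficients through a nonlinear link, and the reweighted Lasso of Zhang \cite{zhang}. The new steps are a reduction of selection to the prediction of the rank of the response, and the upper and lower bounds on the floor.

Section~\ref{meth} describes the procedure and states the results. The proofs are in the appendix. The paper is theoretical and contains no numerical study.

\section{Variable selection based on predicted ranks}
\label{meth}

Write $z_{i0}=y_i$ and $z_{ij}=x_{ij}$ for the clean cells. A star denotes the observed, possibly contaminated, version, and $e$ bounds the probability that a cell is contaminated. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\|\cdot\|$ be the Euclidean or operator norm. With $0\log(1/0)=0$, put
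\[
L=\log(np),\qquad \tau=\sigma+\frac{\sqrt s\,L^2}{n},\qquad \delta=\sqrt{\frac Ln}+se\log\frac1e .
\]
We split the rows into four parts $I_1,\dots,I_4$ of size $m=\lfloor n/4\rfloor$.

\subsection{Prediction of the rank of the response}

Every cell is ranked against the first part:
\[
q_j(z)=\#\{i\in I_1:z^*_{ij}\le z\},\qquad q_{ij}=q_j(z^*_{ij}).
\]
Let $k_0=\lceil L+em\rceil$. The \emph{score} of a rank $q$ is $a(q)=\Phi^{-1}(q'/m)$, where $q'$ is the point of $[k_0,m-k_0]$ nearest to $q$. For a tuning parameter $\eta$, define knots by
\[
k_{t+1}=\min\bigl\{k_t+\lceil\eta\min(k_t,m-k_t)\rceil,\ m-k_0\bigr\}.
\]
Let $\mathcal G$ be the space of functions on $\{0,\dots,m\}$ that are affine in $a(q)$ on each $[k_t,k_{t+1}]$ and constant beyond the extreme knots. Its dimension is $O(L/\eta)$.

For a set $A$ of predictors and functions $g_j\in\mathcal G$, $j\in A\cup\{0\}$, we predict the rank of the response by
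\[
T(x)=\#\Bigl\{1\le q\le m:\ g_0(q)<\sum_{j\in A}g_j(q_j(x_j))\Bigr\}.
\]
The \emph{width} of $T$ is $\lceil L\rceil$ plus the $\lceil0.9m\rceil$-th smallest of the errors $|q_{i0}-T(x_i^*)|$, $i\in I_2$. We consider two ways to choose the functions.

The \emph{robust version} minimises the width. The \emph{convex version}, for $e=0$, solves the linear program
\begin{equation}
\min\ \sum_{i\in I_2}\Bigl|g_0(q_{i0})-\sum_{j\in A}g_j(q_{ij})\Bigr|,
\label{lp}
\end{equation}
where $g_0$ is nondecreasing and $g_0(q+1)-g_0(q)\ge1/m$ for $0.01m\le q\le0.99m$. In either version, $T_A$ denotes the resulting predictor and $W_A$ its width.

\subsection{Modification of the response}

We rank the response among those responses of $I_3$ that lie near its prediction:
\[
\psi_A(y,x)=\frac1{W_A}\,\#\bigl\{t\in I_3:\ y_t^*<y,\ |q_{t0}-T_A(x)|\le W_A\bigr\}.
\]
This acts as a clipped residual, magnified by the factor $m/W_A$. Selection has three steps. All least squares and Lasso fits include an intercept and use half the mean squared residual as the loss.

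\begin{enumerate}
\item \emph{Screen.} In the robust version, let $A_1$ minimise $W_A$ over $|A|\le s$. In the convex version, run the Lasso of the response scores on the predictor scores in $I_2$, with penalty $\lambda_0$. Let $A_1$ index its $s$ largest coefficients in absolute value.
\item \emph{Add.} Start from $B=A_1$. Regress $\psi_{A_1}$ on all predictor scores in $I_4$, with penalty $\lambda\sum_{k\notin B}|\gamma_k|$. Replace $B$ by $A_1\cup\{k:|\hat\gamma_k|>M\lambda\}$. Do this $\lceil\log_2s\rceil+1$ times.
\item \emph{Delete.} For each $k\in A_1$, regress $\psi_{B\setminus\{k\}}$ on the scores of $B$ in $I_4$ by least squares. Mark $k$ if its coefficient is at most $\lambda$ in absolute value. The output $\hat S$ consists of the unmarked members of $B$.
\end{enumerate}

Each step uses only comparisons within columns. The results therefore also hold when the columns undergo unknown strictly increasing transformations.

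\subsection{Selection of the tuning parameters}

We take
\[
\eta=C_1sL^2/m,\qquad \lambda_0=C_2\bigl(\sigma\sqrt{L/n}+L^2/n\bigr),\qquad \lambda=C_2\delta.
\]
Here $C_1$, $C_2$ and $M$ are large constants that depend only on the bound $\kappa$ in assumption A1 below. The robust version does not need to know $\sigma$.

\subsection{Theoretical properties}

Fix $\kappa\ge2$. The positive constants $c_0,c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$. We assume the following, with $c_0$ sufficiently small.

\begin{itemize}
\item A1: Model \eqref{model} holds with $|S|\le s$, $1\le s\le p$ and $0\le\sigma_\varepsilon\le\sigma\le1$. The unknown matrix $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$.
\item A2: The pairs of clean and observed rows are independent and identically distributed. Each observed variable has a continuous distribution, and $P(z^*_{ij}\ne z_{ij})\le e\le1/4$ for $0\le j\le p$.
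\item A3: $sL^2/n\le c_0$ and $se\log(1/e)\le c_0$. Either $e=0$ or $e\ge L/n$.
\end{itemize}

Under A2, the positions and values of the outliers in a row may depend on each other and on the clean row. Assumption A3 restricts $se$ rather than $pe$, so nearly every row may contain outliers. A rate below $L/n$ is covered by taking $e=L/n$.

\begin{theorem}
\label{upper}
Suppose A1--A3 hold and
\[
\min_{j\in S}|\beta_j|\ \ge\ C\Bigl(\sigma+\frac{\sqrt s\,L^2}{n}\Bigr)\Bigl(\sqrt{\frac Ln}+se\log\frac1e\Bigr).
\]
Then the robust version satisfies $P(\hat S=S)\ge1-1/n$. If $e=0$, so does the convex version, which runs in polynomial time.
\end{theorem}

Let $b^*$ be the infimum of those $b$ for which some selector, using only the columnwise ranks, has $P(\hat S\ne S)\le1/4$ in every model that satisfies A1, A2 and $\min_{j\in S}|\beta_j|\ge b$.

\begin{theorem}
\label{lower}
If A3 holds and $s\ge13$, then
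\[
b^*\ \ge\ c\Bigl\{\sigma\sqrt{\frac{\log p}n}+\frac{1+\sqrt{s/\log n}}{n^{3/2}}+e\min(s\sigma,\sqrt s)\Bigr\}.
\]
\end{theorem}

The first term is classical, and the third follows from a coupling argument of \cite{diakonikolas}. The second is the price of ranks. Its proof allows the selector to see the values of the response, so ranking the predictors is enough to cause it. The two theorems give the following.

\begin{corollary}
Suppose A3 holds and $s\ge13$.
\begin{enumerate}
\item If $se\log(1/e)\le\sqrt{L/n}$, and in particular if $e=0$, then $b^*$ equals $(\sigma+\sqrt s/n)/\sqrt n$ up to constants and powers of $L$. If also $p\ge n$ and $\sigma\ge\sqrt sL^2/n$, then $b^*\asymp\sigma\sqrt{\log p/n}$, as for clean numerical data.
\item If $e>0$, $p\ge n$ and $\sqrt sL^2/n\le\sigma\le s^{-1/2}$, then $b^*$ equals $\sigma(\sqrt{\log p/n}+se)$ up to a factor $C\log(1/e)$.
\end{enumerate}
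\end{corollary}

The last result shows that GR-ALasso does not reach this threshold.

\begin{proposition}
\label{gr}
Let $e=0$, $\Sigma=I$, $p=\lfloor n^{1/4}\rfloor$ and $y=\beta_1(x_1+x_2)+\beta_3x_3$, with $\beta_1>0$ and $0<\beta_3\le1/n$. With probability tending to one, there is no penalty at which GR-ALasso, with its least squares adaptive weights, selects $\{1,2,3\}$.
\end{proposition}

In this example, Theorem~\ref{upper} gives exact selection once $\beta_3\ge C(\log n)^{5/2}n^{-3/2}$.

Three matters are left open. We do not determine the logarithmic factors in the floor. When contamination dominates $\delta$, our bounds need not match for $\sigma$ below the floor or above $s^{-1/2}$. Finally, we have no polynomial-time algorithm for the robust version.

\section*{A1. Proof of Theorem \ref{upper}}

An event holds \emph{with high probability} (whp) if it fails with probability at most $(np)^{-5}$. We use $O(np)$ such events, so they hold together with probability at least $1-1/n$. The constant $c_0$ is chosen last. In particular, $\eta$, $\delta$, $se$ and $k_0/m$ are as small as needed.

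Put $\bar u=\min(u,1-u)$. We use the bounds $(\Phi^{-1})'(u)\lesssim1/\bar u$ and $|(\Phi^{-1})''(u)|\lesssim1/\bar u^2$. For $m$ draws from a continuous law $P$, with empirical measure $P_m$, Bernstein's inequality and a union bound give, whp,
\begin{equation}
|P_m(J)-P(J)|\lesssim\sqrt{P(J)L/m}+L/m\qquad\text{for all intervals }J.
\label{int}
\end{equation}
We apply this to the clean and observed versions of each column in each part. Thus $k$ consecutive ranks of one part contain $O(k+L)$ cells of another. Also, whp, each column has $O(em)$ contaminated cells.

\begin{lemma}
\label{sum}
Suppose $\E f_j(x_j)=0$ and $\E[f_j^2\exp(cf_j^2)]\le\nu^2\lesssim1$ for all $j$. For fixed $\theta$ with $\|\theta\|\lesssim1$ and $m$ independent clean rows, whp,
\[
\sum_i\Bigl(\sum_j\theta_jf_j(x_{ij})\Bigr)^2\lesssim m\nu^2+L.
\]
The same holds for a single function of $y$.
\end{lemma}

\begin{proof}
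Since $\Sigma\preceq\kappa I$, Theorem 1 of \cite{cdp} gives $\E\prod_jh_j(x_j)\le\prod_j\{\E h_j(x_j)^\kappa\}^{1/\kappa}$ for nonnegative $h_j$. Put $Z=\sum_j\theta_jf_j(x_j)$. Taylor's theorem then gives
\[
\E\exp(tZ)\le\prod_j(1+d_j),\qquad d_j=C\nu^2t^2\theta_j^2\exp(Ct^2\theta_j^2).
\]
Now $1+d_j\le\exp(C't^2\theta_j^2)$ and $\prod(1+d_j)-1\le(\sum d_j)\prod(1+d_j)$. Hence $\E\exp(tZ)\le1+C\nu^2t^2\exp(C''t^2)$. Averaging over a centred normal $t$ of small variance yields $\E\exp(c'Z^2)\le1+C\nu^2$. Chernoff's bound finishes the proof.
\end{proof}

Let $\check z_j$ be the score that a new clean cell $z_j$ would receive if $I_1$ were clean and the procedure were run with $e=0$.

\begin{lemma}
\label{score}
Whp over $I_1$, we have $\check z_j=\alpha_j+\rho_jz_j+f_j(z_j)$, where
\[
|\alpha_j|+|\rho_j-1|\lesssim\sqrt{L/m},\qquad \E f_j=\E z_jf_j=0,\qquad \E[f_j^2\exp(cf_j^2)]\lesssim L/m.
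\]
\end{lemma}

\begin{proof}
Drop the index $j$. Let $u=\Phi(z)$, let $G$ be the empirical distribution function of $I_1$ on this scale, and let $u_1=CL/m$ with $C$ large. For $\bar u\ge u_1$, \eqref{int} gives $|\check z-z|\lesssim|G(u)-u|/\bar u\le1/2$.

On this range, $(G(u)-u)/\bar u$ is an average of $m$ independent centred elements of $L^2(du)$. Their squared norm is at most $2/u_1$ and has mean $O(\log m)$. Their variance in any unit direction is $O(1)$, by Hardy's inequality. Talagrand's inequality \cite{bousquet} bounds the norm of the average, whp, by a multiple of
\[
\sqrt{\log m/m}+\sqrt{L/m}+L/(m\sqrt{u_1})\lesssim\sqrt{L/m}.
\]

For $\bar u<u_1$, the clipped rank is at distance $\asymp L$ from the corresponding end of the range. So $|\check z-z|\le C+(|z|-t_1)_+$, where $t_1=\Phi^{-1}(1-u_1)$. This region has probability $2u_1$, and on it $|z|-t_1$ is stochastically smaller than $|N(0,1)|$. Thus $\E(\check z-z)^2\lesssim L/m$.

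Projection on $1$ and $z$ defines $\alpha$, $\rho$ and $f$. Since $t_1\sqrt{L/m}\lesssim1$, we have $|f|\le C+2(|z|-t_1)_+$ as well as $\E f^2\lesssim L/m$. These imply the last claim.
\end{proof}

On $I_2$ or $I_4$, write $X$, $\check X$ and $F$ for the matrices of clean predictors, their scores $\check z_j$, and the $f_j$. Let $\check\Gamma$ be the sample covariance matrix of $\check X$. Lemma~\ref{sum} gives $\|F_j\|^2\lesssim L$ for every column. By \cite{rwy}, whp $\|X\theta\|/\sqrt m\ge c\|\theta\|-C\sqrt{L/m}\,\|\theta\|_1$ for all $\theta$. Centring amounts to removing one Gaussian row. Therefore
\begin{equation}
\theta^\top\check\Gamma\theta\ge c\|\theta\|^2-C(L/m)\|\theta\|_1^2\qquad\text{for all }\theta.
\label{re}
\end{equation}
Together with the usual bound on the norm of a Gaussian matrix, this shows that a fixed principal submatrix of $\check\Gamma$ of size at most $2s+1$ has eigenvalues $\asymp1$ whp.

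The next lemma produces the floor.

\begin{lemma}
\label{spline}
Whp there are nondecreasing $g_j^\circ\in\mathcal G$, $j\in S\cup\{0\}$, with the following properties. After removing at most $m/100$ rows of $I_2$, and none if $e=0$, we have $\sum_i|g_0^\circ(q_{i0})-y_i|\lesssim m\tau$ and, for every $A$,
\begin{equation}
\sum_i\Bigl|g_0^\circ(q_{i0})-\sum_{j\in A\cap S}\beta_jg_j^\circ(q_{ij})\Bigr|\lesssim m(\tau+\|\beta_{A^c}\|).
\label{resid}
\end{equation}
If $e=0$, then $g_0^\circ$ is feasible in \eqref{lp}.
\end{lemma}

\begin{proof}
Fix a column and condition on $I_1$. Let $\xi_1<\dots<\xi_m$ be its observed values there, and let $g^\circ\in\mathcal G$ equal $\xi_k$ at every knot $k$. Put $d(z)=z-a(q(z))$. On the block $\xi_{k_t}\le z\le\xi_{k_{t+1}}$, the error $z-g^\circ(q(z))$ equals $d(z)$ minus a convex combination of the values of $d$ at the two ends. It is therefore at most the oscillation of $d$ on the block.

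Work on the scale $u=\Phi(z)$, with $G(u)=q(z)/m$, and let $J_t$ be the image of the block. Let $\mu$ put mass $1/m$ at both the clean and the observed position of each contaminated cell of $I_1$. Its total mass is $O(e)$. By \eqref{int}, for every interval $J$,
\begin{equation}
\bigl|G(J)-|J|\bigr|\lesssim\sqrt{|J|L/m}+L/m+\mu(J).
\label{int2}
\end{equation}

Let $u_2=Ck_0/m$ with $C$ large, and consider a block that meets $\{\bar u\ge u_2\}$. By \eqref{int2} and the choice of knots, all values of $\bar u$ and of $\min(G,1-G)$ on it are comparable. On this block, with $\mu_t=\mu(J_t)$,
\[
|G(u)-u|\lesssim\sqrt{\bar uL/m}+e,\qquad G(J_t)\lesssim\eta\bar u+1/m,\qquad |J_t|\lesssim\eta\bar u+L/m+\mu_t.
\]
For the increments between two points of the block, the derivative bounds on $\Phi^{-1}$ give
\begin{align}
|\Delta d|&\lesssim\frac{|\Delta u-\Delta G|}{\bar u}+\frac{|\Delta G|\sup_{J_t}|G(u)-u|}{\bar u^2}\notag\\
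&\lesssim\sqrt{\frac{\eta L}{m\bar u}}+\frac{L/m+\eta e+\mu_t}{\bar u}.
\label{osc}
\end{align}

Call the block bad if $\mu_t>\eta\bar u+L/m$ at its left end. Then $|J_t|\lesssim\mu_t$, so the bad blocks have total measure $O(e)$. If $e>0$, we also call $\{\bar u<u_2\}$ bad; it has measure $O(e)$ too. On any other block, either $\mu_t\le2L/m$ or $\int_{J_t}\mu_t\bar u^{-1}du\lesssim\eta\mu_t$.

On the good part of $\{\bar u\ge u_2\}$, split the error as $h+h'$ according to the two terms of \eqref{osc}. Set both to zero elsewhere. Integration gives
\[
|h|\lesssim\sqrt\eta,\qquad \E h^2\lesssim\frac{\eta L^2}m,\qquad |h'|\lesssim1,\qquad \E|h'|\lesssim\frac{L^2}m+\eta e\log\frac1e\lesssim\frac{L^2}m.
\]
Bernstein's inequality yields $\sum_{i\in I_2}|h'(z_i)|\lesssim L^2$. If $e=0$, the $O(L)$ cells with $\bar u<u_2$ have errors $O(\sqrt L)$, and we absorb them into $h'$. By adding a constant to $g^\circ$, we may centre $h$.

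Remove the rows having a contaminated cell, or a cell in a bad set, in some column of $S\cup\{0\}$. Whp there are $O(sem)\le m/100$ of them. Apply Lemma~\ref{sum} to $h_j/\sqrt\eta$ and use the Cauchy--Schwarz inequality. This bounds each of $\sum_i|h_j(z_{ij})|$ and $\sum_i|\sum_{j\in S}\beta_jh_j(x_{ij})|$ by
\[
C\sqrt{m\eta L^2}\lesssim\sqrt sL^2 .
\]
The $h_j'$ contribute at most $C(1+\|\beta\|_1)L^2\lesssim\sqrt sL^2$, and the noise contributes $O(m\sigma)$. This proves the first claim, and \eqref{resid} for $A\supseteq S$. Dropping the variables of $S\setminus A$ adds at most
\[
\sqrt m\,\|X_S\|\,\|\beta_{A^c}\|+C\|\beta_{A^c}\|_1\sqrt sL^2\lesssim m\|\beta_{A^c}\|.
\]

Finally, let $e=0$ and consider a block that meets the ranks $[0.01m,0.99m]$. The score increases across it by $\gtrsim\eta$. By \eqref{osc}, $d$ changes by at most half as much if $C_1$ is large. So $g_0^\circ$ has slope at least $1/2$ in $a$. Feasibility follows because $a(q+1)-a(q)\ge\sqrt{2\pi}/m$ there.
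\end{proof}

\begin{lemma}
\label{width}
In either version, whp, $W_{A_1}\lesssim m\tau$. Moreover, for all $|A|\le2s$, we have $W_A\lesssim m(\tau+\|\beta_{A^c}\|)$, and a new clean row satisfies $|q_0(y)-T_A(x)|\le W_A$ with probability at least $0.7$.
\end{lemma}

\begin{proof}
\emph{Widths.} Let $w=C(\tau+\|\beta_{A^c}\|)$ with $C$ large. For the robust version, compare with the predictor $T$ built from Lemma~\ref{spline}. For $97\%$ of the rows, both residuals in that lemma are at most $w$. As $g_0^\circ$ is monotone, these rows satisfy
\[
|q_{i0}-T(x_i^*)|\le\#\{q:|g_0^\circ(q)-y_i|\le2w\}.
\]
By \eqref{int}, the right side sums over $i$ to $O(m(mw+L))$. Markov's inequality gives $W_A\lesssim mw$.

For the convex version, \eqref{resid} bounds the minimum of \eqref{lp}. Hence $97\%$ of the fitted residuals are at most $w$. At least $95\%$ of the $q_{i0}$ lie in $[0.02m,0.98m]$. If $w<1/200$, the slope constraint bounds the rank error by $mw+1$ on the rows with both properties. If $w\ge1/200$, the claim is trivial.

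\emph{Screening.} In the robust version, $W_{A_1}\le W_S$. In the convex version, put $\beta_j'=\beta_j\rho_0/\rho_j$. Up to a constant, the residual of the scores at $\beta'$ is $\rho_0\varepsilon+\zeta$, where $\zeta=f_0(y)-\sum_j\beta_j'f_j(x_j)$. Lemma~\ref{sum} and its proof show that $\zeta$ is sub-Gaussian, $\E\zeta^2\lesssim L/m$ and $\sum_i\zeta_i^2\lesssim L$.

Gaussian conditional means are linear, so $\E x_k\zeta=0$ for every $k$. Truncate both factors at $C\sqrt L$, which changes the mean negligibly. Bernstein's inequality gives $|\sum_ix_{ik}\zeta_i|\lesssim L^2$. Also $|F_k^\top\zeta|\lesssim L$ and $|X_k^\top\varepsilon|+|F_k^\top\varepsilon|\lesssim\sigma\sqrt{mL}$, while centring contributes $O(L)$. So every sample covariance between a predictor score and the residual is at most $\lambda_0/2$ in absolute value.

Under this condition and \eqref{re}, the Lasso is within $C\sqrt s\lambda_0\lesssim\tau$ of $\beta'$ in Euclidean norm \cite{brt}. Keeping its $s$ largest coefficients at most doubles the distance. Hence $\|\beta_{A_1^c}\|\lesssim\tau$.

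\emph{Coverage.} Given $I_1$, consider all events $\{|q_0(y)-T(x)|\le W\}$ with $|A|\le2s$. For fixed $A$, the values of $T$ on $2m$ rows are determined by $2m^2$ linear inequalities in $O(sL/\eta)$ parameters. The logarithm of the shatter coefficient is therefore $O(sL+sL^2/\eta)=O(m/C_1)$. For large $C_1$, the Vapnik--Chervonenkis inequality shows that whp all frequencies on $I_2$ are within $0.1$ of their probabilities. Passing from an observed to a clean row costs at most $(2s+1)e\le0.1$.
\end{proof}

Put $U=A_1\cup S$. From now on, $A$ is either $A_1$ or $U\setminus\{k\}$ for some $k\in A_1$. These sets and their predictors are determined by $I_1$ and $I_2$. The function $\psi_A$ is nondecreasing in $y$, and $0\le\psi_A\le C$ by \eqref{int}.

\begin{lemma}
\label{stein}
Let $r=y-\E(y\mid x_A)$ for a new clean row. Whp over the first three parts, $\E(r\psi_A)\gtrsim(m/W_A)\operatorname{Var}(r)$.
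\end{lemma}

\begin{proof}
We may assume $\operatorname{Var}(r)>0$. Given $x_A$, the expectation of $r\,1\{y>v\}$ is $\operatorname{Var}(r)$ times the conditional density of $y$ at $v$. By Bayes' rule,
\[
\E(r\psi_A)=\frac{\operatorname{Var}(r)}{W_A}\sum_{t\in I_3}\phi(y_t^*)\pi(y_t^*),
\]
where $\pi(v)=P(|q_0(y)-T_A(x)|\le W_A\mid y=v)$. Given $I_1$ and $I_2$, the summands are independent and bounded. By Lemma~\ref{width}, their mean is at least $\phi(2)(0.7-0.05)-e$. Hoeffding's inequality applies.
\end{proof}

\begin{lemma}
\label{reg}
Let $\gamma^\circ$ be the least squares coefficient vector of $\psi_A$ on the observed scores of $U$ in $I_4$. Whp, the following hold.
\begin{enumerate}
\item For $k\notin U$, the sample covariance of the residual with score $k$ is $O(\delta)$.
\item For $k\in U\setminus A$, we have $|\gamma_k^\circ|\ge c|\beta_k|m/W_A-C\delta$. If $\beta_k=0$, then $|\gamma_k^\circ|\le C\delta$.
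\item The sample covariance matrix $\hat\Gamma$ of the observed predictor scores satisfies $\theta^\top\hat\Gamma\theta\ge c\|\theta\|^2$ whenever $\|\theta\|_1\le4\sqrt s\|\theta\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the first three parts. We first use $\check X$ and the vector $\psi$ of values of $\psi_A$ at the clean rows.

Fix $k\notin A$ and put $V=U\setminus\{k\}$. Let $Q$ be the orthogonal projection that removes the constant and the columns $\check X_V$. Let $\omega=x_k-\E(x_k\mid x_V)$, whose variance is $\asymp1$. Then $Q\check X_k=Q(\rho_k\omega+F\theta)$ for a fixed $\theta$ of bounded norm. By Lemma~\ref{sum},
\[
\check X_k^\top Q\psi=\rho_k\,\omega^\top Q\psi+O(\sqrt{mL}).
\]

Given $X_V$, the pairs $(\omega_i,\psi_i)$ are independent. Split $\psi$ into its conditional mean and a centred part $\psi'$. The mean contributes to $\omega^\top Q\psi$ a centred normal variable of variance $O(m)$. The term $\omega^\top Q\psi'$ is a difference of quadratic forms in $\omega\pm\psi'$. Each is within $O(\sqrt{mL})$ of its mean, by the Hanson--Wright inequality \cite{rv}. Thus
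\[
\omega^\top Q\psi=\sum_iQ_{ii}\chi_i+O(\sqrt{mL}),\qquad \chi_i=\E(\omega_i\psi_i\mid X_V).
\]

The response is a linear function of $x_V$ plus $\beta_k\omega+\varepsilon$, and $A\subseteq V$. If $\beta_k=0$, then $\chi_i=0$. Otherwise, monotonicity of $\psi_A$ gives $\beta_k\chi_i\ge0$. Also
\[
\E(\omega\mid x_A,y)=\beta_k\operatorname{Var}(\omega)\,r/\operatorname{Var}(r),
\]
so Lemma~\ref{stein} gives $|\E\chi_i|\gtrsim|\beta_k|m/W_A$. The scores are $O(\sqrt L)$, so \eqref{re} gives $Q_{ii}\ge1-CsL/m\ge1/2$. Hoeffding's inequality for the bounded variables $\chi_i$ now yields
\[
|\check X_k^\top Q\psi|/m\ge c|\beta_k|m/W_A-C\sqrt{L/m}.
\]
For $k\notin U$, the covariance in the first claim is $\check X_k^\top Q\psi/m$. For $k\in U$, the coefficient is $\check X_k^\top Q\psi/\|Q\check X_k\|^2$, and $\|Q\check X_k\|^2\asymp m$. Together with \eqref{re}, this proves the lemma for the clean quantities.

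Now let $e>0$, and put $t=\max_qa(q)\lesssim\sqrt{\log(1/e)}$. Let $D_j$ be the observed score column minus $\check X_j$. We bound it in two stages.

First, clipping $\check X_j$ at $\pm t$ changes $O(em)$ entries. The change has norm at most $\|(|X_j|-t)_+\|+\|\check X_j-X_j\|\lesssim\sqrt{em}$. Here we used Chernoff's bound and $\E\exp\{(|x_j|-t)_+^2/4\}\le1+Ce$.

Second, contamination changes $O(em)$ scores by at most $2t$, and shifts every other rank by $O(em)$. Each step $a(q+1)-a(q)$ is then crossed by $O(em)$ cells, and the steps sum to $2t$. Altogether,
\[
\|D_j\|_1\lesssim emt,\qquad \|D_j\|^2\lesssim emt^2 .
\]
The observed scores are bounded by $t$, so all entries of $\hat\Gamma-\check\Gamma$ are $O(et^2)$. With \eqref{re} and A3, this proves the third claim. It also shows that the covariance matrix on $J=U\cup\{k\}$ changes by $O(set^2)$ in operator norm.

The observed and clean values of $\psi_A$ differ on a set $I$ of at most $N=Csem$ rows, and $N\gtrsim sL$. A union bound over such sets gives $\|X_{I,J}\|^2\lesssim N\log(1/e)$ whp. Since $\|F_J\|^2\lesssim sL$, the same bound holds for the centred columns of $\check X$. The vector of covariances between $\psi_A$ and the scores of $J$ therefore changes in norm by
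\[
O\bigl(\sqrt s\,et+(N/m)\sqrt{\log(1/e)}\bigr)=O(se\log(1/e)).
\]
The clean covariance matrix on $J$ has eigenvalues $\asymp1$, and the clean covariance vector has bounded norm. Hence the coefficients and the residual covariance change by $O(se\log(1/e))$.
\end{proof}

\begin{proof}[Completion of the proof]
Apply Lemma~\ref{reg} with $A=A_1$, and extend $\gamma^\circ$ by zeros. For large $C_2$, the gradient of the loss at $\gamma^\circ$ vanishes on $U$ and is at most $\lambda/2$ in absolute value elsewhere. We have $W_{A_1}\lesssim m\tau$ and $|\beta_k|\ge C\tau\delta$ on $S$. So $|\gamma_k^\circ|\ge2M\lambda$ on $U\setminus A_1$, provided the constant in the theorem is large.

We follow the contraction argument of \cite{zhang}. Suppose the current set $B$ in Step 2 differs from $U$ in $d\le s$ elements, as it does initially. With $h=\hat\gamma-\gamma^\circ$, the optimality conditions give
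\[
h^\top\hat\Gamma h+\tfrac12\lambda\|h_{(B\cup U)^c}\|_1\le\lambda\sqrt d\,\|h\|.
\]
Since $|B\cup U|\le3s$, this implies $\|h\|_1\le4\sqrt s\|h\|$, and then $\|h\|\lesssim\lambda\sqrt d$. Each element in which the next set differs from $U$ has $|h_k|\ge M\lambda$. For large $M$ there are at most $d/2$ of them. Step 2 therefore ends with $B=U$.

In Step 3, apply Lemma~\ref{reg} with $A=U\setminus\{k\}$. If $\beta_k=0$, then $k$ is marked. Otherwise Lemma~\ref{width} gives
\[
|\gamma_k^\circ|\ge c|\beta_k|/(\tau+|\beta_k|)-C\delta>\lambda,
\]
because $|\beta_k|/(\tau\delta)$ is large and $\delta$ is small. Hence $\hat S=S$. The convex version needs $O(\log(2s))$ Lasso fits, and at most $s+1$ linear programs and $s$ least squares fits.
\end{proof}

\section*{A2. Proof of Theorem \ref{lower}}

It suffices to prove each term separately. In the models below, the response has standard deviation between $1$ and $2$, and the weak coefficient is $2b$. Standardising preserves the ranks. It gives models that satisfy A1 and have all nonzero coefficients at least $b$. If two models with different active sets give data within total variation distance less than $1/2$, every selector has error probability above $1/4$ in one of them.

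\paragraph{The noise term.}
Take $\Sigma=I$ and $y=x_1+2bx_k+\varepsilon$ for $k=2,\dots,p$, with $\sigma_\varepsilon=\sigma>0$. The pairwise Kullback--Leibler divergences are $4nb^2/\sigma^2$. Fano's inequality gives the first term.

\paragraph{The floor.}
Take $\Sigma=I$ and $d\le s-1$, and compare
\[
y=d^{-1/2}\sum_{j\le d}x_j\qquad\text{with}\qquad y=d^{-1/2}\sum_{j\le d}x_j+2bx_{d+1}.
\]
We reveal the response, all columns $j>d$, the ranks of the first $d$ columns, and some of the information in their order statistics. The order statistics are independent of the ranks and across columns. Conditional on what is revealed about the predictors, the two laws of the response vector differ by the shift $v=2bX_{d+1}$.

Shifting a density with Fisher information $\mathcal I$ by $w$ moves its square root by at most $|w|\sqrt{\mathcal I}/2$ in $L^2$. Squared Hellinger distance is subadditive. So shifting independent variables by amounts $w_\iota$ changes their joint law in total variation by at most
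\begin{equation}
\tfrac12\Bigl(\sum_\iota\mathcal I_\iota w_\iota^2\Bigr)^{1/2}.
\label{shift}
\end{equation}

\emph{Few active variables.} Let $d=12$ and form three groups of four columns. Within a group, join two cells if they have adjacent ranks in the same column. This graph has maximum degree $2$. Haxell's theorem \cite{haxell} states that, if a graph of maximum degree $\Delta$ is partitioned into classes of size at least $2\Delta$, some independent set contains one vertex from each class. Take the rows as classes. Using only the ranks, we can thus choose three free cells in every row, in different columns, with no two free cells adjacent.

Reveal all other cells. The free cells are then independent, each being standard normal truncated to the interval between its neighbours. Given the ranks, the normal probability of that interval is $\operatorname{Beta}(2,n-1)$, whose reciprocal has mean $n$. The total variation of the truncated density is twice its maximum, so it has mean at most $n$.

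By \cite{bcg}, a sum of three independent variables whose densities have total variations $V_1,V_2,V_3$ has Fisher information at most $V_1V_2+V_1V_3+V_2V_3$. The responses are therefore conditionally independent, with expected Fisher information $O(n^2)$. The mean of \eqref{shift} is $O(bn^{3/2})$. This proves $b^*\gtrsim n^{-3/2}$.

\emph{Many active variables.} Let $d=s-1$ and $\ell=\lfloor c'd/\log n\rfloor$, with $c'$ small. If $\ell<3$, the previous bound suffices, so assume $\ell\ge3$. Divide the order statistics $o_1<\dots<o_n$ of each column into $\lfloor(n-1)/(2\ell)\rfloor$ windows $o_{t-\ell},\dots,o_{t+\ell}$ that share only their ends. In a window, set $z=o_t$ and
\[
h_i=\frac{o_i-o_{t-\ell}}{z-o_{t-\ell}}\quad(t-\ell<i\le t),\qquad
h_i=\frac{o_{t+\ell}-o_i}{o_{t+\ell}-z}\quad(t\le i<t+\ell).
\]
Reveal the ends, the ratios $h_i$, and all order statistics outside the windows. Moving $z$ by $w$ now moves the interior of its window by $wh$. The midpoints are conditionally independent, with densities proportional to
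\[
(z-o_{t-\ell})^{\ell-1}(o_{t+\ell}-z)^{\ell-1}\prod_i\phi(o_i(z)).
\]
The derivative of this density vanishes at both ends. Its Fisher information is therefore the conditional mean of
\[
(\ell-1)\{(z-o_{t-\ell})^{-2}+(o_{t+\ell}-z)^{-2}\}+\|h\|^2.
\]
Each of the two gaps exceeds its normal probability, which is $\operatorname{Beta}(\ell,n+1-\ell)$. Hence $\E\mathcal I\le2n^2/(\ell-2)+2\ell\le8n^2/\ell$.

On at least one half of a window, $\phi$ increases towards the midpoint. Given the ends and midpoint, the unordered ratios on that half are stochastically larger than uniform. Thus $\E\|h\|^2\ge\ell/3$, while $\|h\|^2\le2\ell$. Call a window good if
\[
\|h\|^2\ge\ell/6\qquad\text{and}\qquad \mathcal I\le192n^2/\ell.
\]
This is determined by the revealed information, and has probability at least $1/12-1/24=1/24$.

Regard each $h$ as a vector indexed by the rows. Let $\Pi_j$ be the orthogonal projection onto the span of the good vectors of column $j$, and let $R$ be their number. These vectors are nonnegative with disjoint supports, so $R/n\le\mathbf 1^\top\Pi_j\mathbf 1/n\le1$. Average over the uniform permutation of the rows. The result has eigenvalue at least $R/n$ on $\mathbf 1$, and at least $(R-1)/(n-1)$ on its orthogonal complement. Therefore $\E\Pi_j\succeq(c/\ell)I$.

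For independent matrices between $0$ and $I$ whose sum has mean at least $\mu I$, the matrix Chernoff bound \cite{tropp} states that the sum is at least $\mu I/2$ with probability at least $1-n\exp(-\mu/8)$. If $c'$ is small, then with probability at least $1-1/n$,
\[
\sum_{j\le d}\Pi_j\succeq\frac{cd}{2\ell}\,I.
\]
On this event, $v=\sum_\iota\alpha_\iota h_\iota/\|h_\iota\|$, summed over the good windows, with $\|\alpha\|^2\lesssim(\ell/d)\|v\|^2$. Moving the midpoints by $w_\iota=\sqrt d\,\alpha_\iota/\|h_\iota\|$ shifts the response by exactly $v$, and
\[
\sum_\iota\mathcal I_\iota w_\iota^2\lesssim\frac{n^2}\ell\cdot\frac d\ell\cdot\frac\ell d\,\|v\|^2=\frac{n^2}\ell\|v\|^2.
\]
Since $\E\|v\|^2=4b^2n$, the total variation distance is at most $1/n+Cbn^{3/2}/\sqrt\ell$. This proves $b^*\gtrsim\sqrt{s/\log n}\;n^{-3/2}$.

\paragraph{The contamination term.}
We use the hybrid coupling of \cite{diakonikolas}. Let $d=s-1$, $\Sigma=I$ and $y=d^{-1/2}\sum_{j\le d}x_j+\varepsilon$, with $\sigma_\varepsilon=\sigma>0$. For the second model, keep $y$ and replace $x_j$ by $x_j-2bx_{d+1}/\sqrt d$ for $j\le d$. Variable $d+1$ now has coefficient $2b$. For small $b$, the new correlation matrix has eigenvalues in $[1/2,2]$.

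Given $y$ and $x_{d+1}$, the first $d$ predictors have the same precision matrix in both models, with diagonal entries $1+1/(d\sigma^2)$. Shift their mean one coordinate at a time. At step $j$, keep the other coordinates fixed and couple the two conditional laws of coordinate $j$ maximally. That coordinate changes with probability at most
\[
\frac b{\sqrt d}\Bigl(1+\frac1{d\sigma^2}\Bigr)^{1/2}.
\]
This is at most $e$ for $b=ce\min(s\sigma,\sqrt s)$. The clean second model is then a contaminated version of the first, so the two cannot be distinguished. \qed

\section*{A3. Proof of Proposition \ref{gr}}

Let $Z_j$ be the clean columns and $\tilde Z_j$ their normal scores $\Phi^{-1}(\mathrm{rank}/(n+1))$. The score columns are centred and have a common squared norm $n'\sim n$. The error $E_j=\tilde Z_j-Z_j$ satisfies $\E\|E_j\|^2\lesssim l_n$, where $l_n=\log\log n$ \cite{bl,scores}.

Let $\tilde\beta$ be the least squares coefficients of $\tilde Z_0$ on all $p$ score columns, and put $\omega_j=1/|\tilde\beta_j|$. Estimated scales do not alter the family of sets selected by the adaptive Lasso. We may therefore take GR-ALasso to minimise
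\[
\frac1{2n'}\Bigl\|\tilde Z_0-\sum_jb_j\tilde Z_j\Bigr\|^2+\lambda\sum_j\omega_j|b_j|.
\]
Let $\hat\beta$ and $r$ be the least squares coefficients and residual from the first three predictors only.

\emph{The third coefficient is small.} The residual at $\beta$ is $v=E_0-\sum_j\beta_jE_j$, so $\|r\|\le\|v\|=O_P(\sqrt{l_n})$ and $\hat\beta_1,\hat\beta_2\to2^{-1/2}$ in probability. The column $Z_3$ is independent of $E_1$ and $E_2$, and $Z_3-\beta_3Z_0$ is independent of $E_0$. Hence $Z_3^\top v=O_P(\sqrt{l_n})$. The residual of $\tilde Z_3$ on $\tilde Z_1,\tilde Z_2$ is within $O_P(\sqrt{l_n})$ of $Z_3$. It follows that $\hat\beta_3=O_P(l_n/n)$.

\emph{The residual is not small.} The cubes of each score column sum to zero. Expanding the fitted values therefore gives
\[
\sum_i(\tilde Z_{i0}-r_i)^3=\frac3{2\sqrt2}\sum_i\bigl(\tilde Z_{i1}^2\tilde Z_{i2}+\tilde Z_{i1}\tilde Z_{i2}^2\bigr)+o_P(\sqrt n).
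\]
By the combinatorial central limit theorem, the sum on the right, divided by $\sqrt n$, tends to $N(0,4)$. By the Cauchy--Schwarz inequality, the left side is $O_P(\sqrt n)\|r\|$. Thus $1/\|r\|=O_P(1)$.

\emph{An inactive variable dominates.} For $k>3$, put $t_k=\tilde Z_k^\top r/\|r\|$. The variables $Z_k^\top r/\|r\|$ are independent standard normal. Since $E_k$ is exchangeable and $r$ is centred, $E_k^\top r/\|r\|$ has second moment $O(l_n/n)$. Hence $\max_k|t_k|\sim\sqrt{2\log p}$ in probability.

The correlation matrix $\hat R$ of the predictor scores is within $O_P(p/\sqrt n)$ of the identity in Frobenius norm, and $p^{3/2}/\sqrt n\to0$. Therefore
\[
\tilde\beta=\bigl(\hat\beta,\ \|r\|(t_k)_{k>3}/n'\bigr)+o_P(\|r\|/n).
\]
Let $k$ maximise $|t_k|$. Since $l_n=o(\sqrt{\log n})$, we have $|\hat\beta_3|=o_P(|\tilde Z_k^\top r|/n')$. With probability tending to one, $\omega_3$ thus exceeds $\omega_1$, $\omega_2$ and $\omega_k$.

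Suppose some $\lambda$ gives a solution $b$ with support $S=\{1,2,3\}$. Then
\[
b_S=\hat\beta-\lambda\hat R_{SS}^{-1}(\omega_j\operatorname{sign}b_j)_{j\in S}.
\]
The sign of the third coordinate forces $\lambda\omega_3\le2|\hat\beta_3|$. The optimality condition for variable $k$ then requires
\[
|\tilde Z_k^\top r|/n'\le\lambda\omega_k+C\lambda\omega_3\lesssim|\hat\beta_3|,
\]
which has probability tending to zero. \qed

\end{document}
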